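# The Price of Non-Random Missing Data in Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much variance a sparse principal component can be guaranteed to explain when an arbitrary covariance matrix is observed only on a fixed graph. For every graph and sparsity level $s$, the smallest possible loss factor relative to complete data is exactly $\vartheta_s$, the largest Lovász number of an induced sub-graph on at most $s$ nodes. The optimal algorithm is randomized, and we prove that it has to be. A deterministic rule achieves the factor $\sqrt{s\vartheta_s}$, and this bound is tight up to an arbitrarily small power of $s$. In particular, on some graphs randomization loses only $s^{\varepsilon}$, while every deterministic method, including every form of deterministic imputation, loses $s^{1/2-\varepsilon}$. The deterministic loss is unbounded even when $\vartheta_s\le 2+\varepsilon$. As by-products, we compare the leading eigenvalues of different completions and relate the loss to algebraic connectivity and irregularity.

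## 1 Introduction

Sparse principal component analysis (PCA) looks for a direction that involves few variables and explains as much variance as possible [5]. Its input is a covariance matrix. Some entries of this matrix are often unavailable, for example because two variables were never recorded together, and the pattern of such entries is seldom random.

Lee, Song and Honorio studied this problem under uniform sampling [12] and then on a fixed observation graph [13]. In the second paper they set the missing entries to zero and solve an $\ell_1$-penalized semidefinite program. They recover the support of a sparse leading eigenvector when the graph on that support has large algebraic connectivity and small irregularity. They do not assume low rank, but they need a large spectral gap and small norms outside the support block.

We ask what the observation graph alone can guarantee. *If nothing is assumed about the covariance matrix, what fraction of the optimal explained variance can be secured from the observed entries?*

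Connectivity does not settle this. Suppose the variables form two equal groups and only covariances within a group are seen. The graph is disconnected, yet the better of the two local components explains at least half of the optimum. If a random half of the entries is seen instead, the graph is well connected and nearly regular. We will see that no method can then guarantee more than an $O(1/\sqrt s)$ fraction.

Our contribution has two parts. Theorem 1 gives the exact answer for every graph in terms of the Lovász number [14]. Its proof is short once the question is posed. Theorems 2 and 3, which take most of the work, concern methods that commit to a single direction, as sparse PCA methods normally do. Theorem 2 finds the largest possible gap between these methods and randomized ones, up to an arbitrarily small power of $s$. Theorem 3 shows that the gap is unbounded as soon as the randomized loss is allowed to exceed two.

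Earlier guarantees for deterministic patterns rely on expansion. They cover incoherent low-rank matrices [3], or give additive errors for matrices with bounded entries [2]. Worst-case PCA over a prescribed family of covariances is studied in [8]. The closest algebraic antecedent of Theorem 1 is due to Araiza, Griffin and Sinclair [1], who identify the Lovász number with an index of the operator system of a graph. We know of no earlier characterization of the loss for general patterns, and of no earlier separation between randomized and deterministic methods for this problem.

**Paper Organization.** Section 2 defines the problem, and Section 3 introduces the algorithms and the graph parameter. Section 4 states the results, and Section 5 evaluates them on several patterns. Proofs are in the appendices.

**Notation.** We write $[d]=\{1,\dots,d\}$, $\mathbf 1$ for the all-ones vector, and $\circ$ for the entrywise product. For a matrix $A$, the sub-matrix on $J\times J$ is $A_{J,J}$ and the largest eigenvalue is $\lambda_1(A)$. The spectral, nuclear and Frobenius norms are $\|A\|_2$, $\|A\|_*$ and $\|A\|_F$. We often use the Schur product theorem: $A,B\succeq0$ implies $A\circ B\succeq 0$.

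## 2 Problem Definition

**Sparse Principal Component.** Let $M^*\succeq0$ be an unknown nonzero $d\times d$ matrix, and let $s\in[d]$. The most variance that an $s$-sparse unit vector can explain is
$$\Lambda_s(M^*)=\max_{|J|\le s}\lambda_1(M^*_{J,J}).$$
The case $s=d$ is ordinary PCA.

**Incomplete Observation.** The observation graph $\mathcal G$ is an undirected graph on $[d]$ with adjacency matrix $A_{\mathcal G}$. Every node has a loop, so all variances are observed. We see $M=A_{\mathcal G}\circ M^*$. A *completion* of $M$ is any $Y\succeq0$ with $A_{\mathcal G}\circ Y=M$. Noise and missing variances are treated in Remark 1.

**Goal.** A *rule* maps $M$ to a possibly random $s$-sparse unit vector $\hat x$. It may depend on $\mathcal G$ and use unlimited computation. Its *price* is
$$\sup_{M^*}\ \frac{\Lambda_s(M^*)}{\mathbb E[\hat x^\top M^*\hat x]}.$$
We seek $\mathsf R_s(\mathcal G)$, the infimum of the price over all rules, and $\mathsf D_s(\mathcal G)$, the infimum over deterministic rules.

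A rule has *rank at most $r$* if $\mathbb E[\hat x\hat x^\top]$ has rank at most $r$ on every input. Deterministic rules have rank one, and rules that use $\log_2 r$ random bits have rank at most $r$.

**Applications.** In the vertical federated setting discussed in [13], each party reports the covariances of its own features, so $\mathcal G$ is a union of cliques. Split questionnaires give patterns of the same kind. The price depends only on the pattern, so it can be assessed before any data are collected.

## 3 Methods

**SDP Algorithm.** We require the optimization variable to vanish on the missing entries:
$$\hat X\in\arg\max\big\{\langle M,X\rangle:\ X\succeq0,\ \operatorname{tr}X=1,\ X=A_{\mathcal G}\circ X,\ |\operatorname{supp}(\operatorname{diag}X)|\le s\big\}.\tag{1}$$
We then output a vector from an orthonormal eigenbasis of $\hat X$, chosen with probability equal to its eigenvalue. This vector is $s$-sparse, and
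$$\mathbb E[\hat x^\top M^*\hat x]=\langle M^*,\hat X\rangle=\langle M,\hat X\rangle.\tag{2}$$
The analyst therefore knows the expected explained variance exactly. For $s=d$, problem (1) is one semidefinite program. Section 4.2 discusses computation for $s<d$.

**Column Rule.** For each $i$ with $M_{ii}>0$, let $c_i$ be the $i$-th column of $M$ with all but its $s$ largest entries in absolute value set to zero. Output $c_i/\|c_i\|_2$ for an index maximizing $\|c_i\|_2^2/M_{ii}$. This adapts the column truncation of Chan, Papailiopoulos and Rubinstein [4], which loses at most $\sqrt s$ on complete data.

**Graph Properties.** We use two equivalent descriptions from [14, Theorems 3 and 5].

**Definition 1 (Lovász Number).**
$$\vartheta(\mathcal G)=\min\{t:\ W\succeq\mathbf 1\mathbf 1^\top,\ W=A_{\mathcal G}\circ W,\ W_{ii}=t\text{ for all }i\}\tag{3}$$
$$\phantom{\vartheta(\mathcal G)}=\max\{\lambda_1(Q):\ Q\succeq0,\ A_{\mathcal G}\circ Q=I\}.\tag{4}$$

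**Definition 2 (Sparse Lovász Number).** Let $\mathcal G_{J,J}$ be the sub-graph induced on $J$. We set $\vartheta_s(\mathcal G)=\max_{|J|\le s}\vartheta(\mathcal G_{J,J})$.

The Lovász number lies between the independence number and the least number of cliques covering the nodes. It is monotone under taking induced sub-graphs and additive over disjoint unions. Adding a node adjacent to all others does not change it [11].

## 4 Main Results

**Theorem 1.** *For every $\mathcal G$ and $s$,*
$$\mathsf R_s(\mathcal G)=\vartheta_s(\mathcal G),$$
*and the SDP algorithm attains this price.*

The lower bound uses matrices that vanish outside one $s\times s$ block. It therefore persists if the leading eigenvectors of $M^*$ are assumed to be sparse.

**Remark 1.** Appendix A also proves three extensions.

1. If $M=A_{\mathcal G}\circ(M^*+N)$ with symmetric noise $N$, the SDP algorithm explains at least $\Lambda_s(M^*)/\vartheta_s(\mathcal G)-2\|A_{\mathcal G}\circ N\|_2$ in expectation over its rounding.
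2. In the noiseless case, a normalized sample from $\mathcal N(0,\hat X)$ explains at least $c\Lambda_s(M^*)/\vartheta_s(\mathcal G)$ with probability at least $0.9$, for a universal $c>0$.
3. If $U\ne[d]$ is the set of nodes without loops, then $\mathsf R_s(\mathcal G)=|U|+\vartheta_s(\mathcal G_{U^c,U^c})$.

The next theorem gives the cost of giving up randomization.

**Theorem 2.**

*(a) For every $\mathcal G$ and $s$, the column rule has price at most $\sqrt{s\,\vartheta_s(\mathcal G)}$. Hence*
$$\vartheta_s(\mathcal G)\le\mathsf D_s(\mathcal G)\le\sqrt{s\,\vartheta_s(\mathcal G)}.$$

*(b) For every $\varepsilon\in(0,1/2)$ there are $\delta>0$ and $s_0$ with the following property. Whenever $d\ge s\ge s_0$ and $s^\varepsilon\le t\le s$, there is a graph on $[d]$ with $\vartheta_s(\mathcal G)\le t$ on which every rule of rank at most $s^\delta$ has price at least $s^{-\varepsilon}\sqrt{st}$.*

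To interpret this, take $t=s^\varepsilon$. The SDP algorithm then loses at most $s^\varepsilon$. Any deterministic imputation, followed by any deterministic sparse PCA method, loses at least $s^{1/2-\varepsilon}$. A supply of $\delta\log_2s$ random bits does not help either, although rank $s$ always suffices for optimality.

A gap already appears when very few entries are missing.

**Theorem 3.** *If $\vartheta_s(\mathcal G)\le2$, then $\mathsf D_s(\mathcal G)=\mathsf R_s(\mathcal G)$. On the other hand, for every $\varepsilon>0$ there is $c>0$ such that, for all large $d=2^n$, an explicit regular graph with at most $d^\varepsilon$ missing entries per row satisfies*
$$\mathsf R_d(\mathcal G)\le2+\varepsilon,\qquad \mathsf D_d(\mathcal G)\ge\exp\big(c\sqrt{\log d}\big).$$

**Proof Technique.** By duality, every guarantee for a fixed direction $x$ comes from matrices $X\preceq xx^\top$ that vanish on the missing entries. Such a matrix has at most one positive eigenvalue.

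For Theorem 2(b), the variables are random sign vectors, and an entry is missing when its two vectors are orthogonal. We compress $X$ to polynomials of increasing degree. A large eigenvalue at one degree forces a large nuclear norm at a higher degree, or in $X$ itself. Since almost all eigenvalues are negative, a suitably weighted sum of the traces is small. Theorem 3 combines the same eigenvalue restriction with the Frankl–Rödl theorem.

Sampling nodes to enlarge a gap involving $\vartheta$ is an idea used by Feige [6]. Our sampling estimates are in the spirit of sub-matrix bounds under moment assumptions [9].

### 4.1 By-products

The first by-product measures how well the observed entries determine the leading eigenvalue. It can also be derived from the index formula of [1].

**Theorem 4.** *If $Y\succeq0$, and a symmetric matrix $Z$ agrees with $Y$ on $\mathcal G$, then $\lambda_1(Y)\le\vartheta(\mathcal G)\lambda_1(Z)$. For every graph, equality holds for two completions of $I$.*

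The second explains the role of the parameters of [13]. Let $\phi(\mathcal G)$ be the second-smallest Laplacian eigenvalue and $\Delta_{\max}(\mathcal G)$ the largest row sum of $A_{\mathcal G}$. The irregularity $\psi(\mathcal G)$ is the larger of the values of $\Delta_{\max}-\phi$ for $\mathcal G$ and for its complement.

**Theorem 5.** *If $\|A_{\mathcal G}-p\mathbf 1\mathbf 1^\top\|_2\le\zeta$ with $p>0$, then $\mathsf D_d(\mathcal G)\le3\max\{1,\zeta/p\}$. In particular, every connected graph satisfies*
$$\mathsf D_d(\mathcal G)\le3\max\{1,\ d\,\psi(\mathcal G)/\phi(\mathcal G)\}.$$

### 4.2 Computation by Multiple Imputation

Any approximation algorithm for complete data can replace the search over supports in (1). Suppose that on each $Y\succeq0$ it returns an $s$-sparse unit vector explaining at least $\Lambda_s(Y)/\beta$.

Start from any completion $Y_1$ of $M$. For $k=1,\dots,T$, let $x_k$ be the algorithm's output on $Y_k$. Let $Y_{k+1}$ be the completion nearest in Frobenius norm to $Y_k-\tau x_kx_k^\top$, where $\tau=2\operatorname{tr}(M)/\sqrt T$. This is online gradient descent [17] over the completions.

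**Theorem 6.** *If $0<\varepsilon<1$ and $T\ge(2\beta d/\varepsilon)^2$, a uniformly chosen $x_k$ has price at most $\beta\vartheta_s(\mathcal G)/(1-\varepsilon)$.*

## 5 Examples

**Blocks and Bands.** For a positive semidefinite matrix, $\lambda_1$ is at most the sum of the values of $\lambda_1$ on its diagonal blocks. Consider the *clique rule*, which returns the leading eigenvector of the best fully observed block of size at most $s$. If every set of $s$ nodes is covered by $k$ cliques, this rule has price at most $k$. It is therefore optimal on perfect graphs. For the band $|i-j|\le b$, we get $\mathsf R_s=\mathsf D_s=\min\{s,\lceil d/(b+1)\rceil\}$.

**Designed and Random Patterns.** With $pd^2$ observed entries, Turán's theorem gives an independent set of size at least $1/p$. Thus $\mathsf R_s\ge\min\{s,1/p\}$, and $1/p$ equal disjoint blocks attain this bound. Now observe each pair independently with probability $1/2$. A fixed set of $s$ nodes has Lovász number $\Theta(\sqrt s)$ with high probability [10]. So the observation rate that costs a factor of two by design costs $\Omega(\sqrt s)$ at random.

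**Zero Imputation.** Let $\mathcal G$ be the five-cycle with loops, and let $M^*_{ij}=\cos(2\pi(i-j)/5)$. The leading eigenvector of $M$ is $\mathbf 1/\sqrt5$. It explains no variance, because $M^*\mathbf 1=0$. The SDP algorithm has price $\sqrt5$ on this graph [14].

## 6 Concluding Remarks

Without assumptions on the covariance matrix, the cost of a missing pattern is its sparse Lovász number. Paying only this cost can require randomizing among polynomially many directions. These are worst-case statements about explained variance, and they are compatible with exact support recovery under the stronger assumptions of [13].

We leave open whether $\mathsf D_s$ can grow as a power of $s$ while $\vartheta_s$ stays bounded.

## Appendix A. Proof of Theorem 1

**Upper bound.** Let $J$ attain $\Lambda_s(M^*)$, and let $u$ be a unit leading eigenvector of $M^*_{J,J}$. Let $(W,t)$ be optimal in (3) for $\mathcal G_{J,J}$. The matrix $X=(W\circ uu^\top)/t$, extended by zeros, is feasible for (1). It satisfies $X\succeq uu^\top/t$, so
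$$\langle M,X\rangle=\langle M^*,X\rangle\ge\Lambda_s(M^*)/\vartheta_s(\mathcal G).$$
Now apply (2).

**Lower bound.** Let $J$ attain $\vartheta_s(\mathcal G)$, and let $Q$ be optimal in (4) for $\mathcal G_{J,J}$. For $\sigma\in\{\pm1\}^J$, let $Y_\sigma=Q\circ\sigma\sigma^\top$, extended by zeros. Each $Y_\sigma$ has $\Lambda_s(Y_\sigma)=\vartheta_s(\mathcal G)$, and all of them give the same observation.

Let $S=\mathbb E[\hat x\hat x^\top]$ on that observation. The average of $\langle Y_\sigma,S\rangle$ over $\sigma$ is $\operatorname{tr}S_{J,J}\le1$. Some $\sigma$ therefore witnesses a price of at least $\vartheta_s(\mathcal G)$. ∎

**Proof of Remark 1.** For the first item, every feasible $X$ satisfies $|\langle M-M^*,X\rangle|\le\|A_{\mathcal G}\circ N\|_2$. Apply this to $\hat X$ and to the matrix $X$ above.

For the second, let $g\sim\mathcal N(0,\hat X)$. Then $g^\top M^*g$ is a sum of independent $\chi^2_1$ variables with weights $\mu_i\ge0$ of total $\mu=\langle M^*,\hat X\rangle$. The exponential Markov inequality gives
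$$\mathbb P[g^\top M^*g\le u\mu]\le e^{1/2}\prod_i\Big(1+\frac{\mu_i}{u\mu}\Big)^{-1/2}\le\sqrt{eu}.$$
Take $u=1/1200$ and use $\mathbb P[\|g\|_2^2\ge20]\le1/20$.

For the third, put $t=\vartheta_s(\mathcal G_{U^c,U^c})$. We have $\Lambda_s(M^*)\le\sum_{i\in U}M^*_{ii}+\Lambda_s(M^*_{U^c,U^c})$. Output each coordinate vector $e_i$, $i\in U$, with probability $1/(|U|+t)$, and otherwise run the SDP algorithm on $U^c$. This rule has price at most $|U|+t$.

Conversely, let a rule have price $P$, and run the lower-bound construction inside $U^c$. It gives $\operatorname{tr}S_{J,J}\ge t/P$. Adding an arbitrarily large multiple of $e_ie_i^\top$, $i\in U$, leaves the observation unchanged, so $S_{ii}\ge1/P$. Since $\operatorname{tr}S=1$, we get $P\ge|U|+t$. ∎

## Appendix B. Proof of Theorem 2

### Step 1: The Column Rule

Let $v=\max_i\|c_i\|_2^2/M_{ii}$. For the selected index $i$ we have $e_i^\top M^*\hat x=\|c_i\|_2$, so Cauchy–Schwarz gives $\hat x^\top M^*\hat x\ge v$. Also $M_{jj}\le v$ for every $j$.

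Let $J$ attain $\Lambda_s(M^*)$, with indices of zero variance removed. For $i,j\in J$, put $w_i=\sqrt{M_{ii}}$ and $Y_{ij}=(M^*_{ij})^2/(w_iw_j)$. Then $Y\succeq0$. Let $Z$ be $Y$ with its unobserved entries set to zero. The matrix $Z$ is entrywise nonnegative, and
$$(Zw)_i=\frac1{w_i}\sum_{j\in J}M_{ij}^2\le vw_i.$$
Hence $\lambda_1(Z)\le v$, and Theorem 4 gives $\lambda_1(Y)\le\vartheta_s(\mathcal G)v$. Therefore
$$\Lambda_s(M^*)^2\le\|M^*_{J,J}\|_F^2=w^\top Yw\le\vartheta_s(\mathcal G)v\cdot sv.$$
This proves (a).

### Step 2: An Orthogonality Kernel

Fix an integer $L\ge1$, and let $m\to\infty$ through multiples of four. Put
$$n=m^{2L},\qquad q=40L,\qquad K=3Lq.$$
The letter $C$ denotes constants that depend only on $L$.

Give $\mathcal Q=\{a\in\{\pm1\}^m:\prod_ia_i=1\}$ the uniform measure. Its characters are $\chi_T(a)=\prod_{i\in T}a_i$, and the only coincidences among them are $\chi_T=\chi_{[m]\setminus T}$. For $j\le K$, let $V_j$ be the span of the orthonormal functions $\chi_T$ with $|T|\le2j$. Then $\dim V_j\le m^{2j}$. Since $\mathcal Q$ is half of the cube, Lemma 5 gives
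$$\|f\|_{L^{2q}}\le C\|f\|_{L^2}\qquad(f\in V_K).\tag{5}$$

Define the kernels
$$h(a,a')=\frac{\mathbb 1\{\langle a,a'\rangle=0\}}{2^{1-m}\binom m{m/2}},\qquad \gamma_i(a,a')=\sum_{|T|=2i}\chi_T(a)\chi_T(a').$$
We have $0\le h\le C\sqrt m$. As an operator on $L^2(\mathcal Q)$, the kernel $h$ multiplies $\chi_T$ by the mean of $\chi_T$ over vectors with zero sum. This mean is the coefficient of $z^{|T|}$ in $(1-z^2)^{m/2}$, divided by $\binom m{|T|}$. It vanishes for odd $|T|$, and for $|T|=2i$ it equals
$$\kappa_i=(-1)^i\prod_{l=1}^i\frac{2l-1}{m-2l+1}.$$
Thus $|\kappa_i|$ decreases for $2i\le m/2$, and $|\kappa_i|\le Cm^{-i}$ for $i\le K+1$.

Define the remainders
$$r_k=h-1-\sum_{i=1}^k\kappa_i\gamma_i\qquad(0\le k\le K).$$
The operator norm of $r_K$ is at most $Cm^{-K}$. Also $\|\kappa_i\gamma_i(\cdot,a')\|_{L^2}\le C$ for $i\le K$, so (5) gives
$$\|r_K(\cdot,a')\|_{L^{2q}}\le C\sqrt m\qquad\text{for every }a'.\tag{6}$$

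### Step 3: Sampling the Kernel

Draw $a_1,\dots,a_n$ independently from $\mathcal Q$. For a symmetric kernel $g$, let $[g]$ be the matrix with entries $g(a_u,a_v)$, and let $[g]^\circ$ be its off-diagonal part. A *sign vector* is an element of $\{0,\pm1\}^n$. For sign vectors $z$, put
$$g_z=\sum_uz_u\,g(\cdot,a_u),\qquad \nu_g(\ell)=\max_{\|z\|_1\le\ell}\|g_z\|_{L^q}.$$

**Lemma 1.** *Fix $g$. With probability $1-o(1)$, for all $\ell\ge\ell'$ and all sign vectors with $\|y\|_1\le\ell$ and $\|z\|_1\le\ell'$,*
$$|y^\top[g]^\circ z|\le12\sqrt m\,\ell\,\nu_g(\ell').$$

*Proof.* Fix $z$ with $\|z\|_1=k\ge1$, and condition on the points indexed by its support. Call an index $u$ outside the support *exceptional* if $|g_z(a_u)|>\sqrt m\|g_z\|_{L^q}$. These events are independent, and each has probability at most $m^{-q/2}=n^{-10}$. More than $k/2$ of them occur with probability at most $n^{-9k/2}$. There are at most $(2n)^k$ choices of $z$. So with probability $1-o(1)$, every $z$ has at most $\|z\|_1/2$ exceptional indices.

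Let $b(\ell,\ell')$ be the maximum of $|y^\top[g]z|$ over pairs as in the statement with disjoint supports. Split $y$ into its non-exceptional and exceptional parts. By the symmetry of $g$,
$$b(\ell,\ell')\le\sqrt m\,\ell\,\nu_g(\ell')+b(\ell',\ell'/2).$$
Iterating until the second argument is below one gives $b(\ell,\ell')\le3\sqrt m\,\ell\,\nu_g(\ell')$.

For general $y,z$, take a uniformly random $U\subseteq[n]$ and use $y^\top[g]^\circ z=4\,\mathbb E_U[(y\circ\mathbf 1_U)^\top[g](z\circ\mathbf 1_{U^c})]$. ∎

Let $\Phi_j$ be the matrix with entries $\chi_T(a_u)$, with rows $u\in[n]$ and columns $|T|\le2j$.

**Lemma 2.** *With probability $1-o(1)$, we have $\|\Phi_L\|_2^2\le m^2n$ and*
$$|w^\top[r_k]w|\le m^2\big(m^{-k}\|w\|_1^2+m^k\|w\|_2^2\big)\qquad(0\le k\le L,\ w\in\mathbb R^n).\tag{7}$$

*Proof.* We apply Lemma 1 to a bounded number of kernels, and assume its conclusion for all of them.

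*Low degrees.* Consider either the family $\{T:|T|=2i\}$ with $i\le K$, or the family $\{T:|T|\le2L\}$. Let $N$ be its size, $\Psi$ its matrix of sampled characters, and $g(a,a')=\sum_T\chi_T(a)\chi_T(a')$. Let $\mu(\ell)$ be the maximum of $\|\Psi^\top z\|_2$ over sign vectors with $\|z\|_1\le\ell$.

Since $\|g_z\|_{L^2}=\|\Psi^\top z\|_2$, inequality (5) gives $\nu_g\le C\mu$. The matrix $[g]=\Psi\Psi^\top$ has diagonal entries $N$. Lemma 1 therefore gives $\mu(\ell)^2\le N\ell+C\sqrt m\,\ell\mu(\ell)$, and so
$$\mu(\ell)\le\sqrt{N\ell}+C\sqrt m\,\ell.\tag{8}$$
In particular,
$$\nu_{\gamma_i}(\ell)\le C(m^i\sqrt\ell+\sqrt m\,\ell).\tag{9}$$

*High degrees.* For $\mathbf u\in[n]^q$, let $E(\mathbf u)=\mathbb E_a\prod_{l=1}^qr_K(a,a_{u_l})$. By (6) and Hölder's inequality, $|E(\mathbf u)|\le Cm^{q/2}$.

Suppose some index $u$ occurs exactly once in $\mathbf u$. Then $E(\mathbf u)=(r_K\varphi)(a_u)$, where $\varphi$ is the product of the other factors. This function is independent of $a_u$ and has $L^2$ norm at most $Cm^{q/2}$. The operator norm bound gives $\mathbb E|E(\mathbf u)|\le Cm^{q/2-K}$. Since $n^qm^{q/2-K}\to0$, the sum of $|E(\mathbf u)|$ over all such tuples is at most one with probability $1-o(1)$.

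A set of $\ell$ indices supports at most $C\ell^{q/2}$ tuples in which no index occurs exactly once. As $q$ is even, expanding $\|(r_K)_z\|_{L^q}^q$ now gives
$$\nu_{r_K}(\ell)\le C\sqrt{m\ell}.\tag{10}$$

*Combining the bounds.* We have $r_k=r_K+\sum_{k<i\le K}\kappa_i\gamma_i$. By (9) and (10), $\nu_{r_k}(\ell)\le C\sqrt m(\sqrt\ell+m^{-k}\ell)$. For sign vectors with support sizes $\ell$ and $\ell'$, in either order, Lemma 1 yields
$$|y^\top[r_k]^\circ z|\le Cm\big(\ell\sqrt{\ell'}+\ell'\sqrt\ell+m^{-k}\ell\ell'\big).\tag{11}$$

Write a general vector as $w=\int_0^\infty z^{(\tau)}d\tau$, where $z^{(\tau)}_u=\operatorname{sign}(w_u)\mathbb 1\{|w_u|>\tau\}$. Let $w^*$ be the decreasing rearrangement of $|w|$. Then $\int\|z^{(\tau)}\|_1d\tau=\|w\|_1$, and
$$\int\|z^{(\tau)}\|_1^{1/2}d\tau=\sum_uw_u^*(\sqrt u-\sqrt{u-1})\le\sqrt{1+\log n}\,\|w\|_2.$$
Integrating (8), with $N\le n$, gives $\|\Phi_L\|_2\le C\sqrt{mn}$. This proves the first claim.

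The diagonal entries of $[r_k]$ are at most $Cm^k$ in absolute value. Integrating (11) therefore gives
$$|w^\top[r_k]w|\le Cm\big(\sqrt{\log n}\,\|w\|_1\|w\|_2+m^{-k}\|w\|_1^2\big)+Cm^k\|w\|_2^2.$$
Since $2\|w\|_1\|w\|_2\le m^{-k}\|w\|_1^2+m^k\|w\|_2^2$, inequality (7) follows for large $m$. ∎

### Step 4: An Observation That Defeats Every Low-Rank Rule

Fix a sample satisfying Lemma 2. Let $\mathcal H$ be the graph on $[n]$ in which $(u,v)$ is observed exactly when $\langle a_u,a_v\rangle\ne0$. The matrix with entries $\langle a_u,a_v\rangle^2/m$ equals $\mathbf 1\mathbf 1^\top+(2/m)[\gamma_1]$. It is feasible in (3), so $\vartheta(\mathcal H)\le m$.

Define
$$B=\sum_{j=0}^L\rho^j\Phi_j\Phi_j^\top+\eta I,\qquad \rho=m^{1/L-1},\qquad\eta=m^{L+6}.$$
The term $j=0$ is $\mathbf 1\mathbf 1^\top$, so $\lambda_1(B)\ge n$. By Theorem 4,
$$\lambda_1(Y)\ge n/m\qquad\text{for every completion }Y\text{ of }A_{\mathcal H}\circ B.\tag{12}$$

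**Lemma 3.** *Let $m$ be large. For every $S\succeq0$ of rank $r\le m^{1/(2L)}$, some completion $Y$ of $A_{\mathcal H}\circ B$ satisfies $\langle Y,S\rangle\le2\eta\operatorname{tr}S$.*

*Proof.* By Lemma 4, it suffices to bound $\langle B,X\rangle$ for symmetric $X\preceq S$ that vanish on the missing entries. Put $X_j=\Phi_j^\top X\Phi_j$. We first show that
$$\|X_j\|_2\le C\sum_{i=1}^{L-j}m^{-i}\|X_{j+i}\|_*+2m^{L+j+4}\|X\|_*\qquad(0\le j\le L).\tag{13}$$

Set $k=L-j$. Since $X\circ[h]=0$,
$$X=-\sum_{i=1}^k\kappa_i\,X\circ[\gamma_i]-X\circ[r_k].\tag{14}$$
Take a unit coefficient vector $c$. Let $f=\sum_Tc_T\chi_T\in V_j$, and let $\mathbf f=\Phi_jc$ be its vector of sampled values.

For $1\le i\le k$, let the columns of $U$ be the coefficient vectors of the functions $f\chi_T\in V_{j+i}$, for $|T|=2i$. For $g\in V_i$, inequality (5) gives $\|fg\|_{L^2}\le\|f\|_{L^4}\|g\|_{L^4}\le C\|g\|_{L^2}$. Hence $\|U\|_2\le C$, and
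$$|\mathbf f^\top(X\circ[\gamma_i])\mathbf f|=|\operatorname{tr}(U^\top X_{j+i}U)|\le C\|X_{j+i}\|_*.$$

Next, for a unit vector $y$, the vector $w=\mathbf f\circ y$ satisfies
$$\|w\|_1^2\le\|\mathbf f\|_2^2\le m^2n,\qquad \|w\|_2^2\le\max_af(a)^2\le\dim V_j\le m^{2j}.$$
By (7), the matrix $[r_k]\circ\mathbf f\mathbf f^\top$ has spectral norm at most $2m^{L+j+4}$. Thus
$$|\mathbf f^\top(X\circ[r_k])\mathbf f|\le2m^{L+j+4}\|X\|_*.$$
Since $c^\top X_jc=\mathbf f^\top X\mathbf f$, these two bounds and (14) prove (13).

Multiply (13) by $2r\rho^j$ and sum over $j$. Using $\rho m=m^{1/L}$, we obtain for large $m$
$$
\begin{aligned}
2r\sum_j\rho^j\|X_j\|_2&\le Crm^{-1/L}\sum_j\rho^j\|X_j\|_*+Crm^{L+5}\|X\|_*\\
&\le\sum_j\rho^j\|X_j\|_*+\eta\|X\|_*.
\end{aligned}\tag{15}
$$

We now use $X\preceq S$. Each $X_j$ has at most $r$ positive eigenvalues, and the positive eigenvalues of $X$ sum to at most $\operatorname{tr}S$. Consequently,
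$$\operatorname{tr}X_j\le2r\|X_j\|_2-\|X_j\|_*,\qquad \operatorname{tr}X\le2\operatorname{tr}S-\|X\|_*.$$
Together with (15), this gives $\langle B,X\rangle=\sum_j\rho^j\operatorname{tr}X_j+\eta\operatorname{tr}X\le2\eta\operatorname{tr}S$. ∎

### Step 5: Final Result

If $t>s^{1-\varepsilon}$, partition $[d]$ into $\lfloor t\rfloor$ disjoint cliques. By Theorem 1, every rule has price at least $\lfloor t\rfloor$, which exceeds $s^{-\varepsilon}\sqrt{st}$ for large $s$.

Otherwise, take $L=\lceil8/\varepsilon\rceil$ and $\delta=\varepsilon/(8L^2)$. Let $m$ be the largest multiple of four with $n=m^{2L}\le s/t$, and put $b=\lfloor t/m\rfloor$. For large $s$,
$$n\ge\frac s{2t},\qquad m\le s^{\varepsilon/16},\qquad b\ge\frac t{2m},\qquad bn\le s,\qquad s^\delta\le m^{1/(2L)}.$$
Let $\mathcal G$ consist of $b$ disjoint copies of $\mathcal H$, together with $d-bn$ nodes adjacent to everything. Then $\vartheta_s(\mathcal G)\le bm\le t$. Let the observation equal $A_{\mathcal H}\circ B$ on each copy and zero elsewhere.

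Let $S=\mathbb E[\hat x\hat x^\top]$ for a rule of rank at most $s^\delta$. Apply Lemma 3 to the diagonal blocks of $S$ to obtain completions $Y_1,\dots,Y_b$. By (12), there are vectors $y_i$ with $y_iy_i^\top\preceq Y_i$ and $\|y_i\|_2^2=n/m$. For signs $\sigma_i$, define
$$M^*_\sigma=\bigoplus_i(Y_i-y_iy_i^\top)+y_\sigma y_\sigma^\top,\qquad y_\sigma=(\sigma_1y_1,\dots,\sigma_by_b),$$
extended by zeros. Each $M^*_\sigma$ is a completion with $\Lambda_s(M^*_\sigma)\ge bn/m$. Their average is $\bigoplus_iY_i$, so one of them has $\langle M^*_\sigma,S\rangle\le2\eta=2m^6\sqrt n$. The price is therefore at least
$$\frac{b\sqrt n}{2m^7}\ge\frac{\sqrt{st}}{4\sqrt2\,m^8}\ge s^{-\varepsilon}\sqrt{st}.\qquad∎$$

## Appendix C. Proof of Theorem 3

Suppose first that $\vartheta_s(\mathcal G)\le2$. For $|J|\le s$, choose $W$ feasible in (3) for $\mathcal G_{J,J}$ with $t=2$. Then $W-\mathbf 1\mathbf 1^\top$ is the Gram matrix of unit vectors that are antipodal on missing pairs. The missing pairs in $J$ thus form a bipartite graph, so the clique rule of Section 5 has price at most two. If $s\ge2$ and an entry is missing, then $\vartheta_s\ge2$. Otherwise both prices are one.

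### Step 1: The Graph and the Matrix

Fix a small $\gamma\in(0,1/8)$, and let $w$ be the largest even integer at most $(1-\gamma)n$. The nodes are $\{\pm1\}^n$. A pair is missing exactly when its Hamming distance is $w$. The matrix
$$W_{a,a'}=1+\frac{\langle a,a'\rangle}{2w-n}$$
is feasible in (3), with diagonal $2w/(2w-n)$. For small $\gamma$ and large $n$, this gives $\vartheta(\mathcal G)\le\min\{2+\varepsilon,3\}$. Each row misses $\binom nw\le d^\varepsilon$ entries.

Let $\ell$ be the largest multiple of four with $\ell^2\le\gamma n$. Let $F=(F_1,\dots,F_\ell)$ be a uniformly random list of disjoint $\ell$-subsets of $[n]$, which we call blocks. Let $P_F$ be the orthogonal projection that averages a function over flipping the coordinates in any union of blocks.

Put $B=\mathbb E_FP_F$. Then $\lambda_1(B)=1$, so by Theorem 4 every completion of $A_{\mathcal G}\circ B$ has $\lambda_1\ge1/3$. Fix a unit vector $x$ and a symmetric $X\preceq xx^\top$ that vanishes on the missing entries. By Lemma 4, it suffices to prove $\langle B,X\rangle\le e^{-c\sqrt n}$.

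### Step 2: The Positive Diagonal Is Small

Define a graph $\mathcal H_F$ by joining two nodes when they differ in exactly $\ell/2$ coordinates of each block and in exactly $w-\ell^2/2$ of the other coordinates. Flipping blocks in either node preserves this relation, and joined nodes have distance $w$. Thus $X_F=P_FXP_F$ vanishes on the edges of $\mathcal H_F$.

Let $K_F$ be the set of nodes where the diagonal of $X_F$ is positive. Since $X_F\preceq(P_Fx)(P_Fx)^\top$, no $2\times2$ principal sub-matrix of $X_F$ is positive definite. So $K_F$ is independent in $\mathcal H_F$, and
$$\langle P_F,X\rangle=\operatorname{tr}X_F\le\|\mathbf 1_{K_F}\circ P_Fx\|_2^2.\tag{16}$$

The graph $\mathcal H_F$ is a direct product of $\ell+1$ distance graphs on cubes, each of dimension at least $\ell$. In every factor the distance is even, and its ratio to the dimension lies in $[1/2,1-\gamma/2]$. Lemma 6 gives $|K_F|\le e^{-c_0\ell}2^n$ for some $c_0=c_0(\gamma)>0$.

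### Step 3: Final Result

Put $k=c_0\ell/4$. Split $x=x_0+x_1$ in the character basis, where $x_0$ contains the $\chi_T$ with $\min\{|T|,n-|T|\}\le k$.

The projection $P_F$ is diagonal in this basis. Hence $P_Fx_0=f+\chi_{[n]}g$, where $f$ and $g$ have degree at most $k$ and $\|f\|_2^2+\|g\|_2^2\le1$. Cauchy–Schwarz and Lemma 5 with exponent four give
$$\|\mathbf 1_{K_F}\circ P_Fx_0\|_2^2\le2\cdot3^ke^{-c_0\ell/2}\le2e^{-c_0\ell/5}.\tag{17}$$

For the other part, $\mathbb E_F\|P_Fx_1\|_2^2=x_1^\top Bx_1$. The eigenvalue of $B$ on $\chi_T$ is $\mathbb E(-1)^{|T\cap U|}$, where $U$ is the union of a uniformly random subfamily of the random blocks. Except with probability $e^{-\ell/8}$, at least $\ell/4$ blocks are chosen. In that case $p=|U|/n\in[\gamma/8,\gamma]$.

Given its size $j=pn$, the set $U$ is uniform. The conditional mean is therefore the coefficient of $z^j$ in $(1-z)^{|T|}(1+z)^{n-|T|}$, divided by $\binom nj$. Put $t=\min\{|T|,n-|T|\}$. On the circle $|z|=R=p/(1-p)$, this polynomial has modulus at most $(1+R^2)^t(1+R)^{n-2t}$. Also $\binom njR^j\ge(1+R)^n/(n+1)$. By Cauchy's estimate, the conditional mean is at most $(n+1)(1-2p(1-p))^t$. Since $t>k$ on the spectrum of $x_1$,
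$$x_1^\top Bx_1\le e^{-\ell/8}+(n+1)e^{-\gamma k/8}.\tag{18}$$

Averaging (16) over $F$ bounds $\langle B,X\rangle$ by twice the sum of the right sides of (17) and (18). As $\ell=\Theta(\sqrt n)$, this is at most $e^{-c\sqrt n}$ for large $n$. ∎

## Appendix D. Proofs of Theorems 4–6

**Proof of Theorem 4.** Take $W$ optimal in (3). Then
$$Y\preceq W\circ Y=W\circ Z\preceq\lambda_1(Z)\,W\circ I=\vartheta(\mathcal G)\lambda_1(Z)I.$$
Equality in the theorem holds for $Z=I$ and $Y$ optimal in (4). ∎

**Proof of Theorem 5.** Let $b=\max_iM_{ii}$. The Schur product theorem gives $\|M-pM^*\|_2\le\zeta b$, as in [2, Theorem 2]. Hence $p\lambda_1(M^*)\le\lambda_1(M)+\zeta b$.

If $\lambda_1(M)\ge2\zeta b$, output a leading eigenvector of $M$. It explains at least $(\lambda_1(M)-\zeta b)/p\ge\lambda_1(M^*)/3$. Otherwise $\lambda_1(M^*)\le3\zeta b/p$, and we output a coordinate of variance $b$.

For the last claim, let $\mathcal L$ be the Laplacian, $\mu$ its largest eigenvalue, and $\Pi=I-\mathbf 1\mathbf 1^\top/d$. Let $\Delta_{\min}$ be the smallest row sum of $A_{\mathcal G}$. Then $\phi\Pi\preceq\mathcal L\preceq\mu\Pi$ and $\psi=\max\{\Delta_{\max}-\phi,\ \mu-\Delta_{\min}\}$. Thus
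$$\Delta_{\min}I-\mu\Pi\preceq A_{\mathcal G}\preceq\Delta_{\max}I-\phi\Pi.$$
Since $\mu\ge\phi$, this gives $\|A_{\mathcal G}-(\phi/d)\mathbf 1\mathbf 1^\top\|_2\le\psi$. ∎

**Proof of Theorem 6.** The completions form a compact convex set containing $M^*$. Hence
$$\|Y_{k+1}-M^*\|_F^2\le\|Y_k-M^*\|_F^2-2\tau x_k^\top(Y_k-M^*)x_k+\tau^2.$$
Sum over $k$ and use $\|Y_1-M^*\|_F\le2\operatorname{tr}M$. With $\lambda=\min_k\Lambda_s(Y_k)$, we get
$$\frac1T\sum_kx_k^\top M^*x_k\ge\frac\lambda\beta-\frac{2\operatorname{tr}M}{\sqrt T}\ge\frac{(1-\varepsilon)\lambda}\beta,$$
because $\operatorname{tr}M\le d\lambda$. Theorem 4, applied on an optimal support for $M^*$, gives $\lambda\ge\Lambda_s(M^*)/\vartheta_s(\mathcal G)$. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 4.** *For $B,S\succeq0$,*
$$\min\{\langle Y,S\rangle:\ Y\succeq0,\ A_{\mathcal G}\circ Y=A_{\mathcal G}\circ B\}=\sup\{\langle B,X\rangle:\ X=X^\top=A_{\mathcal G}\circ X,\ X\preceq S\}.$$

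*Proof.* These are dual semidefinite programs. The right side is bounded by $\langle B,S\rangle$ and is strictly feasible at $X=-I$. Strong duality gives equality and attainment on the left. ∎

**Lemma 5** (Hypercontractivity [15, Theorem 9.21]). *If $f$ has degree at most $k$ on the uniform cube and $p\ge2$, then $\|f\|_{L^p}\le(p-1)^{k/2}\|f\|_{L^2}$.*

**Lemma 6.**

*(a)* (Frankl and Rödl [7]) *For every $\xi\in(0,1/2)$ there is $c>0$ such that the following holds. If $w$ is even and $\xi n<w<(1-\xi)n$, every subset of $\{\pm1\}^n$ with no pair at distance $w$ has size at most $e^{-cn}2^n$.*

*(b)* (Zhang [16]) *Consider a direct product of loopless vertex-transitive graphs, in which two tuples are adjacent when they are adjacent in every coordinate. Its largest independent set has density equal to the maximum of the corresponding densities in the factors.*
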